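\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Err}{\mathcal E}
\newcommand{\Id}{\mathbf I}

\title{\bf The Secret Randomness Needed to Mitigate a Switching Insider\\ in Linear--Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker (DM) that learns to counter an insider has to probe the plant. The insider observes the same state and can time its changes of behavior to the probing. We determine what this costs and how much secret randomness removes the cost. The plant is a continuous-time linear--quadratic system with nondegenerate noise. Its modes, which may differ in the input matrix, lie in a known compact set with a common quadratically stabilizing gain. Over a known horizon $T$, a computationally unrestricted insider switches an unknown number $J\le T$ of times, with no dwell time. For each $\Lambda\in[\sqrt T,T]$ we construct a scheme that uses $H$ secret bits and high-frequency probing and whose regret is, up to logarithmic factors and for all $J$ at once, at most
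\[
\Lambda+\sqrt{JT}+\min\Big\{\frac{JT}{\Lambda},\ \frac{\sqrt J\,T}{\Lambda^{3/4}},\ \frac{T}{H+1}\Big\}.
\]
On a two-state plant, every strategy with $H$ secret bits incurs this regret for some $\Lambda$. Consequently, in the worst case over plants and up to logarithms, the best deterministic guarantee proportional to $\sqrt{J+1}$ is $\sqrt{J+1}\,T^{4/7}$. Keys shorter than $T^{2/7}$ bits do not improve it, and $\sqrt T$ bits are necessary and sufficient for the guarantee $\sqrt{(J+1)T}$.
\end{abstract}

\section{Introduction}

An insider belongs to the team that it harms. A driver who pretends to open a merging gap, or a person who shifts a shared load onto a robot, sees the same motion as the teammate being exploited. This matters when the teammate, called the decision maker (DM), responds by learning. Learning requires probing, and probing leaves a trace in the state. An insider can use that trace to choose when to change its behavior.

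Xu et al.\ formulated insider mitigation as a team game, first for a fixed hidden intention \cite{xu25} and then for an intention that switches at unknown times \cite{xu26}. The latter work runs off-policy adaptive dynamic programming \cite{jiang} periodically, with a sum of sinusoids as the probe in its simulations. Its guarantees concern a noise-free plant, nearby consecutive modes, and a dwell time long enough to contain a learning phase with single-mode data. It leaves open how well a DM can do when the insider schedules its switches against the learning scheme.

Regret gives a quantitative form to this question. For one unknown linear--quadratic (LQ) plant the optimal regret has order $\sqrt T$ \cite{sf}. With an unknown number $J\ge1$ of switches, Luo, Gupta and Kolar \cite{luo} obtain $\sqrt{JT}$ up to logarithms. They work in discrete time with stabilizing baseline gains and unlimited randomness, and their modes are fixed in advance. Recent work also treats passive tracking without detectability conditions \cite{gafni} and passive change detection in regulation \cite{singh}. In multi-armed bandits, an adversary that reacts to the learner rules out $\sqrt{JT}$ for unknown $J$ \cite{mz,qian}. Marinov and Zimmert \cite{mz} show that the optimal trade-off there is $\Lambda+JT/\Lambda$, where $\Lambda$ is the regret accepted in the stationary case.

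In this paper, we find the trade-off for LQ control against an insider that watches the state. It involves a third quantity, the number $H$ of random bits that the DM keeps secret. Define
\begin{equation}\label{eq:Phi}
\Phi=\Lambda+\sqrt{JT}+\Psi,\qquad
\Psi=\min\Big\{\frac{JT}{\Lambda},\ \frac{\sqrt J\,T}{\Lambda^{3/4}},\ \frac{T}{H+1}\Big\}.
\end{equation}
We assume nondegenerate process noise, a known horizon, and a known compact set of modes with a common quadratically stabilizing gain. No dwell time is imposed. Theorem~\ref{thm:upper} attains $\Phi$ up to logarithms without knowing $J\le T$, using probes of bounded amplitude and of bandwidth polynomial in $T$. Theorem~\ref{thm:lower} gives a matching lower bound on a plant whose input matrix depends on the mode, for an insider with unrestricted computation.

Two conclusions follow. On that plant, every deterministic or short-seed probing rule, including any periodic sum of a few sinusoids, loses a power of $T$ relative to $\sqrt{JT}$ for some $J$. On every plant in the class, about $\sqrt T$ secret bits restore the rate that \cite{luo} obtains for modes fixed in advance, although the insider now reacts to the whole state history. To our knowledge, neither the dependence on $H$ nor the middle term of $\Psi$ has appeared before.

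Several ingredients come from earlier work. Checks at random times and on many scales originate in non-stationary bandits \cite{auer,chen} and are used in \cite{luo}. Our public test is a chi-square test in the style of \cite{ingster}. Private excitation is the idea behind dynamic watermarking \cite{mo,kumar}. Hiding the presence of a signal with a key is the subject of covert communication \cite{bash,bloch,wang}, and covert probing for a single change point is studied in \cite{lo}. Our attack keeps the DM's posterior nearly constant, in the spirit of Kyle's insider \cite{kyle}, and limits the value of the key through Duncan's identity \cite{duncan}.

Section II describes the game. Section III constructs and analyzes the mitigation scheme. Section IV constructs the worst-case insider, and Section V concludes.

\section{The Team Game Model}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and the length of an interval, and $\Id$ for an identity matrix. Constants $C,c>0$ depend only on the plant data and may change from line to line. The horizon $T$ is a power of two larger than such a constant, and $L=\log_2T$. The relation $X\lesssim Y$ means $X\le CL^kY$ for an absolute constant $k$. If $\ell\le T$ is a power of two, possibly less than one, a \emph{window} of length $\ell$ is an interval $[j\ell,(j+1)\ell)\subset[0,T]$ with $j$ an integer.

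\subsection{Switched Dynamics Induced by the Insider}

As in \cite{xu26}, substituting the insider's current policy into the team dynamics leaves the DM with an affine switched system. We add process noise:
\begin{equation}\label{eq:plant}
dx=(A_tx+B_tu+d_t)\,dt+dw,\qquad x_0=0 .
\end{equation}
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is a standard Brownian motion. The mode is $\theta_t=[A_t\ B_t\ d_t]$. As in the augmented model of \cite{xu26}, the input matrix may depend on the mode. This covers an insider that changes a physical coupling, such as its grip on a shared load. We do not require the modes to be best responses to a particular private cost.

\begin{assumption}\label{ass}
The modes lie in a known compact set $\Theta$. There are $K_0$ and $P_0\succ0$ such that $(A-BK_0)^\top P_0+P_0(A-BK_0)\preceq-\Id$ for all $[A\ B\ d]\in\Theta$.
\end{assumption}

The running cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$. For a fixed mode $\theta$, let $P$ be the stabilizing solution of $A^\top P+PA+Q-PBR^{-1}B^\top P=0$, and let $b$ solve $(A-BR^{-1}B^\top P)^\top b=-Pd$. Put
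\[
V_\theta(x)=x^\top Px+2b^\top x,\qquad \mu_\theta(x)=-R^{-1}B^\top(Px+b).
\]
Completing the square gives, for a constant $g(\theta)$,
\begin{equation}\label{eq:bellman}
x^\top Qx+u^\top Ru+\nabla V_\theta^\top(Ax+Bu+d)+\operatorname{tr}P
=g(\theta)+|R^{1/2}(u-\mu_\theta(x))|^2 .
\end{equation}
Thus $\mu_\theta$ is the optimal mitigation policy for $\theta$, and $g(\theta)$ is its average cost. The stabilizing Riccati solution is smooth on the set of stabilizable pairs. Hence the coefficients of $\mu_\theta$ are Lipschitz on $\Theta$, and the optimal closed loops of the individual modes are uniformly exponentially stable.

\subsection{Information and Mitigation Performance}

\begin{definition}
A DM strategy with $H$ secret bits is a progressively measurable functional $u_t(\kappa,x_{[0,t]})$, where the key $\kappa$ is uniform on $\{0,1\}^H$. We require $|u_t|\le C_u(1+\sup_{t'\le t}|x_{t'}|)$ for some finite $C_u$, which may depend on $T$. A $J$-switch insider is an adapted functional $\theta_t(\omega,x_{[0,t]})\in\Theta$ whose paths are right-continuous and piecewise constant with at most $J$ jumps. Its private randomness $\omega$ is independent of $\kappa$.
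\end{definition}

The insider may know the DM's strategy, but it is not given the key. By the linear growth condition, Girsanov's theorem defines a unique law for \eqref{eq:plant}, with finite moments of all orders \cite[Secs.~3.5 and 5.3]{ks}. All these laws are equivalent, so functionals need only be defined up to Wiener-null sets.

We compare the DM's cost with the optimal cost of the modes that were active:
\[
\Reg(J)=\sup_{J\text{-switch insiders}}\ \E\int_0^T\big(x^\top Qx+u^\top Ru-g(\theta_t)\big)\,dt .
\]
The DM knows $T$ but not $J$. Our question is which functions $J\mapsto\Reg(J)$ it can achieve with $H$ bits.

\section{Mitigation With Public and Hidden Probing}

The scheme estimates the mode with a public probe. It also audits its own estimation error, and it doubles the probing power when an audit shows that the insider has switched often. The key is used only to hide one of the audits. Fix $H\ge0$ and $\Lambda\in[\sqrt T,T]$.

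\subsection{Probing Signals}

Call the windows of length $h=T^{-36}$ \emph{chips}, and set
\[
p(t)=\sqrt2\,\big(\sin(2\pi it/h)\big)_{i=1}^m,\qquad q(t)=\sqrt2\,\big(\cos(2\pi it/h)\big)_{i=1}^m .
\]
The functions $p$, $q$, $pq^\top$, $pp^\top-\Id$ and $qq^\top-\Id$ have mean zero on every chip. The input is
\begin{equation}\label{eq:input}
u=\bar u+a\,p+\chi\,s\,q .
\end{equation}
Here $\bar u$ is a feedback and $a$ is the public amplitude. The schedule $\chi(t)\in\{0,1\}$ and the codeword $s(t)\in\{-1,1\}$ are secret, and both are constant on chips.

If $H<L^3$, set $\chi\equiv0$ and $s\equiv1$ and omit the hidden audit. Otherwise let $F$ be the largest power of two not exceeding $\min\{H,\Lambda\}/L^3$. To form a schedule, draw $F/\ell$ independent uniform windows of length $\ell$ for each $\ell=1,2,4,\dots,F$. Let $\chi$ be the indicator of their union, so that $\int\chi\,dt\le LF$.

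The codeword is drawn uniformly from a public list of $2^\beta$ words. Here $\beta=\lceil c_0LF\rceil\le T$, and the constant $c_0$ is fixed in Lemma~\ref{lem:hidden}. Distinct words $s,s'$ satisfy
\begin{equation}\label{eq:code}
\Big|\int_Iss'\,dt\Big|\le T^{-10}\quad\text{for every interval $I$ made of chips.}
\end{equation}
Such a list exists. For independent fair signs, Hoeffding's inequality bounds the probability of each violation by $2\exp(-T^{15}/2)$, and there are at most $4^\beta T^{74}$ conditions.

One schedule and one codeword take at most $2LF+\beta$ bits. The scheme draws at most $L$ independent pairs, so it uses at most $L^3F\le H$ bits.

\subsection{Mitigation Method}

The scheme runs in \emph{stages} with budgets $\lambda=\Lambda,2\Lambda,4\Lambda,\dots$ and amplitudes $a=\sqrt{\lambda/T}$. A stage with $\lambda\ge T$ lasts until time $T$, so there are at most $L$ stages. All decisions are made at integer times. We write $t_0$ for the start of the current stage.

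\emph{Estimation.} Let $\phi=[x;\,\bar u+ap;\,1]$, which does not contain the hidden probe. For an interval $I$ within the stage with integer endpoints, put $G_I=\int_I\phi\phi^\top dt$ and
\[
\mathcal C_I=\Big\{\theta\in\Theta:\ \Big|\Big(\int_I(dx-\theta\phi\,dt)\phi^\top\Big)(\Id+G_I)^{-1/2}\Big|\le L\Big\}.
\]
A stage is divided into \emph{epochs}. If the current epoch began at $t_e$, let $\Theta_t=\Theta\cap\bigcap_{I\subset[t_e,t]}\mathcal C_I$. If this set is empty, restart with $t_e=t$ and $\Theta_t=\Theta$. Let $r$ count the restarts in the stage. On $[t,t+1)$ the estimate $\hat\theta=[\hat A\ \hat B\ \hat d]$ is the lexicographically least point of $\Theta_t$. We also keep a rarely updated copy $\tilde B$, which is set to $\hat B$ whenever $t-t_e\in\{0,1,2,4,8,\dots\}$.

\emph{Audits.} For a window $I$ within the stage, define
\[
Y_I=|I|^{-1/2}\int_I\big(a^{-1}dx\,p^\top-\tilde B\,dt\big),\qquad
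Y_I'=|I|^{-1/2}\int_I\big(s\,dx\,q^\top-\tilde B\,dt\big).
\]
Let $S_\ell(t)$ be the sum of $|Y_I|^2-nm/a^2$ over the windows $I\subset[t_0,t]$ of length $\ell$. A stage with $\lambda<T$ ends at the first integer $t$ at which one of the following alarms occurs.
\begin{itemize}
\item[(A1)] $r\ge\lambda^2/T$.
\item[(A2)] \emph{Public audit:} $S_\ell(t)>\lambda+L^2a^{-2}\sqrt{T/\ell}$ for some power of two $\ell\in[1/T,a^{-2}]$.
\item[(A3)] \emph{Hidden audit:} for some $\ell$, at least $L^2+\lambda F/T$ of the drawn windows of length $\ell$, counted with multiplicity, lie in $[t_0,t]$ and have $|Y'_I|\ge L$.
\end{itemize}

\emph{Feedback.} We use certainty equivalence with a fallback to $K_0$, as in \cite{luo}. The thresholds $c_1<c_2$ are fixed in Lemma~\ref{lem:state}.

\begin{algorithm}[h]
\caption{Audited mitigation}\label{alg}
\begin{algorithmic}[1]
\STATE Start a stage with $\lambda=\Lambda$. The fallback is off.
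\FOR{$t=0,1,\dots,T-1$}
\STATE Update $\Theta_t$, $r$, $\hat\theta$ and $\tilde B$.
\STATE On an alarm, double $\lambda$ and start a new stage and epoch, with $r=0$ and a fresh pair $(\chi,s)$.
\STATE Turn the fallback on if $|x_t|\ge c_2L$, and off if $|x_t|\le c_1L$.
\STATE Apply \eqref{eq:input} on $[t,t+1)$, with $\bar u=-K_0x$ in fallback and $\bar u=\mu_{\hat\theta}(x)$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Suppose that Assumption~\ref{ass} holds, and fix a $J$-switch insider with $J\le T$. Let $dz=-z\,dt+dw$ with $z_0=0$. Put
\[
D_t=B_t-\tilde B_t,\qquad \Err(t)=\int_{t_0}^t|D|^2dt,\qquad \delta_I=|I|^{-1/2}\int_ID\,dt,\qquad \delta_I^0=|I|^{1/2}D_{\inf I}.
\]
The matrices $\xi_I=|I|^{-1/2}\int_Idw\,p^\top$ and $\xi'_I=|I|^{-1/2}\int_Is\,dw\,q^\top$ each have independent standard normal entries. Let $\psi_j(t)=\sqrt2\sin(2\pi jt)$.

\begin{lemma}\label{lem:noise}
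On an event $\Omega_1$ of probability at least $1-T^{-3}$, the following hold.
\begin{enumerate}
\item[(i)] $\sup_t|z_t|\le L$, and $|w_t-w_{t'}|\le L|t-t'|^{1/3}$ whenever $|t-t'|\le1$.
\item[(ii)] On each unit window, the matrix with rows $\int\psi_j\,dw^\top$, $1\le j\le L^3$, has least singular value at least $L^{3/2}/2$.
\item[(iii)] $|(\int_Idw\,\phi^\top)(\Id+G_I)^{-1/2}|\le L/2$ for all $I$ with integer endpoints.
\item[(iv)] $|\xi_I|,|\xi'_I|\le L/4$ for all windows of length at least $1/T$.
\item[(v)] For every possible amplitude $a$ and every run of consecutive windows of length $\ell\ge1/T$,
\[
\Big|\sum(|\xi_I|^2-nm)\Big|\le CL\sqrt{T/\ell},\qquad
\Big|\sum\langle\delta^0_I,\xi_I\rangle\Big|\le\frac a4\sum|\delta^0_I|^2+\frac{CL}a .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We take a union bound over polynomially many events. The quantities in (i), restricted to intervals of length two, and those in (iv) have Gaussian tails. An $N\times n$ standard Gaussian matrix has least singular value below $\sqrt N-\sqrt n-y$ with probability at most $e^{-y^2/2}$ \cite{ds}. This gives (ii).

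For (iii), let $X=\int_I\phi\,dw_i$. Averaging $\E\exp(v^\top X-v^\top G_Iv/2)\le1$ over a standard Gaussian $v$, as in \cite{aps}, gives
\[
\E\big[\det(\Id+G_I)^{-1/2}\exp\big(X^\top(\Id+G_I)^{-1}X/2\big)\big]\le1 .
\]
Under (i), the pathwise bound on $x$ in Lemma~\ref{lem:state}, whose proof does not use the present lemma, gives $\log\det(\Id+G_I)\le CL$. Markov's inequality then yields (iii).

The first bound in (v) is Bernstein's inequality for chi-square variables. For the second, $\delta_I^0$ is known at the start of $I$. Hence $\exp(\pm\frac a2\sum\langle\delta_I^0,\xi_I\rangle-\frac{a^2}8\sum|\delta^0_I|^2)$ has mean one, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:state}
For suitable $c_1<c_2$, every path satisfies $\sup_t|x_t|\le CZ$, where $Z=\max\{L,\sup_t|z_t|\}$. When $Z=L$, the time spent in fallback is at most $C(J+\int_0^T|\hat\theta-\theta|^2dt)$.
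\end{lemma}

\begin{proof}
The process $y=x-z$ solves $\dot y=A_tx+B_tu+d_t+z$, and the probes are bounded. If the fallback is on throughout $[t',t)$, Assumption~\ref{ass} gives
\begin{equation}\label{eq:iss}
|y_t|\le C_0e^{-c(t-t')}|y_{t'}|+C_0Z ,
\end{equation}
with $C_0,c$ independent of $c_1,c_2$. A unit window outside fallback starts with $|x|<c_2L$, so $|y|\le CZ$ on it by Gronwall's inequality. Together these facts prove the first claim.

Now let $Z=L$. Suppose that on $(t',t)$ the fallback is off and the mode is constant. By uniform stability of the optimal closed loops, we may enlarge $C_0$ and decrease $c$, independently of $c_1,c_2$, so that \eqref{eq:iss} holds with the extra term $CL\int_{t'}^t|\hat\theta-\theta|$. Take $c_1=C_0+2$. Then each fallback period lasts at most $C$.

Choose an integer $c_3$ with $C_0e^{-cc_3}\le1/4$. If a fallback period begins at $t$, let $t'$ be the later of $t-c_3$ and the end of the previous period, or $0$ if there is none. The first term in \eqref{eq:iss} is then at most $L\max\{(c_2+1)/4,\,C_0(c_1+1)\}$, whereas $|y_t|\ge(c_2-1)L$. For large $c_2$ it follows that $(t',t)$ contains a switch or $\int_{t'}^t|\hat\theta-\theta|^2\ge c$. These intervals are disjoint, which bounds the number of periods.
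\end{proof}

On $\Omega_1$, the signals $x$, $\bar u$, $\theta_t$, and products of $\theta_t$ with $x$ or $\bar u$, are bounded by $CL$. Between integer times and switching times they are $\frac13$-H\"older with constant $CL$. Let $f$ be such a signal, and let $\gamma$ be bounded by $C$ with mean zero on each chip. At most $T$ chips contain a switch, so for any union $I$ of chips,
\begin{equation}\label{eq:fast}
\Big|\int_If\gamma\,dt\Big|\le CL(Th^{1/3}+Th)\le T^{-10}.
\end{equation}
Substituting \eqref{eq:plant} and \eqref{eq:input} into the audit statistics therefore gives
\begin{equation}\label{eq:demod}
Y_I=\delta_I+\xi_I/a+O(T^{-9}),\qquad Y'_I=\delta_I+\xi'_I+O(T^{-9}).
\end{equation}
The first relation holds for windows of length at least $1/T$ within the stage, and the second for the drawn ones.

\begin{lemma}\label{lem:track}
On $\Omega_1$, in each stage $r\le J$ and $D$ has at most $CL(J+1)$ jumps. With integrals taken over the stage,
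\begin{equation}\label{eq:track}
\int|D|^2\lesssim\frac{(J+1)T}{\lambda},\qquad
\int|\hat\theta-\theta|^2\lesssim J+1+\frac{(r+1)T}{\lambda}+\int|D|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We first establish excitation. Let $\|\cdot\|$ be the $L^2$ norm on a unit window, and let $v=[v_x;v_u;v_1]$. The drift of $x$ is at most $CL$. Bessel's inequality and Lemma~\ref{lem:noise}(ii) give
\[
\Big(\sum_{j\le L^3}\Big(\int\psi_j\,v_x^\top dx\Big)^2\Big)^{1/2}\ge(L^{3/2}/2-CL)|v_x|\ge|v_x| .
\]
Since $\int\psi_jv_x^\top dx=-\int\dot\psi_j(v_x^\top x+v_1)\,dt$, the left side is at most $2\pi L^3\|v_x^\top x+v_1\|$. Both $x$ and $\bar u+ap$ are bounded by $CL$, so the first inequality below follows. The second comes from expanding the square and using \eqref{eq:fast}:
\begin{equation}\label{eq:pe}
|v|^2\lesssim\|v^\top\phi\|^2+|v_u|^2,\qquad a^2|v_u|^2\le\|v^\top\phi\|^2+CT^{-10}|v|^2 .
\end{equation}
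Let $\theta,\theta'\in\mathcal C_I$. Then $|(\theta-\theta')G_I(\Id+G_I)^{-1/2}|\le2L$. Because $G_I^2(\Id+G_I)^{-1}\succeq G_I-\Id$, we get $\int_I|(\theta-\theta')\phi|^2\le CL^2$. Apply \eqref{eq:pe} to the rows of $\theta-\theta'$ and sum over the unit windows of $I$:
\begin{equation}\label{eq:diam}
|B-B'|^2\lesssim\frac1{a^2|I|},\qquad |\theta-\theta'|^2\lesssim\frac1{|I|}+|B-B'|^2 .
\end{equation}

If the mode is constant on $I$, it belongs to $\mathcal C_I$. This follows from Lemma~\ref{lem:noise}(iii), with \eqref{eq:fast} applied to the hidden probe. Every epoch ending in a restart thus contains a switch, and $r\le J$. Each epoch updates $\tilde B$ at most $L+2$ times, which bounds the jumps of $D$.

Mark the starts of epochs and the ceilings of switching times. There are at most $2J+1$ marks. Consider an unmarked integer $t$ with no switch in $(t,t+1)$, and let $t'<t$ be the last mark. Both $\theta_t$ and $\hat\theta_t$ lie in $\mathcal C_{[t',t]}$. Sum \eqref{eq:diam} over such $t$, which gives one harmonic sum per mark, and bound each of the other $O(J+1)$ unit windows by $C$. This yields
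\[
\int|\hat B-B|^2\lesssim(J+1)/a^2,\qquad\int|\hat\theta-\theta|^2\lesssim J+1+\int|\hat B-B|^2 .
\]
Finally, if $t>t_e$, the last update $t''$ of $\tilde B$ satisfies $t''-t_e\ge(t-t_e)/2$, and $\hat\theta_t,\hat\theta_{t''}\in\mathcal C_{[t_e,t'']}$. Hence $\int|\hat B-\tilde B|^2\lesssim(r+1)/a^2$. The triangle inequality and $a^2=\lambda/T$ give \eqref{eq:track}.
\end{proof}

The next lemma measures the harm done by mixed-mode data. In a window that contains a switch, the insider can correlate $\delta_I$ with the noise $\xi_I$. Shorter windows reduce this bias but increase the variance of the test.

\begin{lemma}\label{lem:public}
On $\Omega_1$, in a stage with $\lambda<T$, alarm (A2) implies $\lambda^2\lesssim(J+1)T$. If (A2) does not occur at time $t$, then $\Err(t)\lesssim\lambda+\sqrt J\,T\lambda^{-3/4}$.
\end{lemma}

\begin{proof}
Fix $\ell\in[1/T,a^{-2}]$. We have $\delta_I=\delta_I^0$ except on at most $CL(J+1)$ windows. On those, both matrices have norm at most $C\sqrt\ell\le C/a$. Replacing one by the other thus changes $|\delta_I+\xi_I/a|^2$ by at most $CL\sqrt\ell/a$. Also, $\sum|\delta_I^0|^2$ differs from $\Err(t)$ by at most $CL(J+1)\ell$, including the two incomplete end windows. Expanding the squares and using \eqref{eq:demod} and Lemma~\ref{lem:noise}(v), we obtain
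\begin{equation}\label{eq:audit}
|S_\ell(t)-\Err(t)|\le\tfrac12\Err(t)+CLa^{-2}\sqrt{T/\ell}+CL^2(J+1)\sqrt\ell/a .
\end{equation}
Since $CL\le L^2$ and $\sqrt\ell\le1/a$, an alarm gives $\lambda\lesssim\Err(t)+(J+1)T/\lambda$. The first claim now follows from \eqref{eq:track}.

Suppose that there is no alarm. If $J<\sqrt\lambda$, the second claim follows from \eqref{eq:track} and $T/\lambda\le\lambda$. Otherwise $\ell^*=\sqrt T/(aJ)$ lies in $[T^{-1/2},a^{-2}]$. Take a power of two $\ell\in(\ell^*/2,\ell^*]$. Both $a^{-2}\sqrt{T/\ell}$ and $J\sqrt\ell/a$ are then at most $2\sqrt J\,T\lambda^{-3/4}$, and \eqref{eq:audit} gives the claim.
\end{proof}

\begin{lemma}\label{lem:hidden}
There is an event $\Omega_2$ of probability at least $1-T^{-3}$ such that the following holds on $\Omega_1\cap\Omega_2$ in every stage with $\lambda<T$. Alarm (A3) implies $\lambda^2\lesssim(J+1)T$. If (A3) does not occur at time $t$, then $\Err(t)\lesssim\lambda+J+T/(H+1)$.
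\end{lemma}

\begin{proof}
If $H<L^3$, the bound $\Err\le CT$ suffices. Assume $H\ge L^3$.

\emph{The insider cannot locate the audits.} Condition on $\omega$, the key bits used so far, and the path up to $t_0$. Consider the modified scheme in which the current stage never ends. It agrees with the real scheme up to the first alarm. In it, $\bar u$, $\theta$ and $\tilde B$ are functionals of $x$ that do not involve $(\chi,s)$. Let $\PP^\circ$ be the law of $x$ when the hidden probe is removed, and let $w^\circ$ be its driving noise. For a fixed schedule, codeword $s$ has likelihood ratio
\[
Z_s=\exp\Big(\int_{t_0}^T\chi s\,(B_tq)^\top dw^\circ-\frac12\int_{t_0}^T\chi s^2|B_tq|^2dt\Big).
\]
The same formula defines a mean-one variable $Z_{s+s'}$, and
\[
Z_sZ_{s'}=Z_{s+s'}\exp\Big(\int_{t_0}^T\chi\,ss'\,|B_tq|^2dt\Big).
\]
If $s=s'$, the last integral is at most $CLF$. If $s\ne s'$, remove the chips containing a switch. What remains splits into at most $2T$ intervals on which $\chi$ and $B_t$ are constant. On each of their chips, $|B_tq|^2$ has mean $|B_t|^2$. By \eqref{eq:code}, the integral is at most $CT^{-9}$ on every path, whatever the insider does. Therefore
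\[
\E^\circ\Big(2^{-\beta}\sum_sZ_s-1\Big)^2\le2^{-\beta}e^{CLF}+e^{CT^{-9}}-1\le T^{-8}
\]
once $c_0$ is large. The joint law of the drawn windows and $x$ is thus within total variation $T^{-4}$ of a product law.

Under the product law, let $\mathcal S$ be a set of windows of length $\ell$ determined by $x$. Given $x$, the number $N(\mathcal S)$ of draws that fall in $\mathcal S$ is binomial with mean $(F/T)\#\mathcal S$. Chernoff's bound gives
\begin{equation}\label{eq:sample}
\frac F{2T}\,\#\mathcal S-CL\le N(\mathcal S)\le\frac{2F}T\,\#\mathcal S+CL
\end{equation}
except with probability $T^{-6}$. We use this, for all $\ell$ and all integers $t$, for the sets
\[
\mathcal S^+=\{I\subset[t_0,t]:|\delta_I|\ge2L\},\qquad\mathcal S^-=\{I\subset[t_0,t]:|\delta_I|\ge L/2\}.
\]
Let $\Omega_2$ be the event that these inequalities hold in the real scheme up to the end of each stage. A union bound over the stages gives its probability.

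\emph{Accuracy of the audit.} By \eqref{eq:demod}, a drawn window has $|Y_I'-\delta_I|\le L/2$. An alarm therefore implies $N(\mathcal S^-)\ge L^2+\lambda F/T$, so $\#\mathcal S^-\ge\lambda/2$ by \eqref{eq:sample}. Since $|\delta_I|^2\le\int_I|D|^2$, we get $\Err(t)\ge\lambda$. The first claim follows from \eqref{eq:track}.

Without an alarm, \eqref{eq:sample} gives $\#\mathcal S^+\le2\lambda+4L^2T/F$ at every scale. Times with $|D|^2<4L^2/F$ contribute at most $4L^2T/F$ to $\Err(t)$. At any other time, $4L^2/\ell\le|D|^2<8L^2/\ell$ for one of $\ell=1,2,4,\dots,F$. The window of length $\ell$ containing this time belongs to $\mathcal S^+$, contains a jump of $D$, or is one of two end windows. Scale $\ell$ thus contributes at most $8L^2(\#\mathcal S^++CL(J+1))$. Sum over the scales and use $T/F\lesssim T/(H+1)+\lambda$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds. For every $H\ge0$ and $\Lambda\in[\sqrt T,T]$, Algorithm~\ref{alg} uses at most $H$ secret bits and satisfies
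\[
\Reg(J)\lesssim\Phi\qquad\text{for all }0\le J\le T,
\]
with $\Phi$ as in \eqref{eq:Phi}. Against each such insider, $\sup_t|x_t|\le CL$ with probability at least $1-T^{-3}$.
\end{theorem}

\begin{proof}
Work on $\Omega_1\cap\Omega_2$. Every alarm implies $\lambda^2\lesssim(J+1)T$, by $r\le J$ and Lemmas~\ref{lem:public} and \ref{lem:hidden}. Hence every stage has $\lambda\lesssim\Lambda+\sqrt{JT}$.

Consider a stage with $\lambda<T$. No alarm occurs one time unit before its end, and the last unit adds at most $C$ to $\Err$. Since $\lambda\ge\Lambda$ and $T/\lambda\le\lambda$, Lemmas~\ref{lem:track}--\ref{lem:hidden} give $\int|D|^2\lesssim\lambda+J+\Psi$. By (A1), $(r+1)T/\lambda\le3\lambda$. Then \eqref{eq:track} and $J\le\sqrt{JT}$ give $\int|\hat\theta-\theta|^2\lesssim\Phi$. In a stage with $\lambda\ge T$, this integral is at most $CT\le C\lambda\lesssim\Phi$.

The probes have energy at most $C(\lambda+LF)\le C\lambda$ per stage. Summing over the stages, and using Lemma~\ref{lem:state} and the Lipschitz dependence of $\mu_\theta$, we obtain
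\[
\int_0^T|u-\mu_{\theta_t}(x)|^2dt\lesssim\Phi .
\]
Outside $\Omega_1\cap\Omega_2$ this integral is at most $CTZ^2$. Since $\E Z^4\le CL^4$, the Cauchy--Schwarz inequality shows that this event contributes $\lesssim1$ in expectation.

Finally, apply It\^o's formula to $V_{\theta_t}(x_t)$ between switches and use \eqref{eq:bellman}. The regret is at most
\[
C\,\E\int_0^T|u-\mu_{\theta_t}(x)|^2dt+C(J+1)\E Z^2\lesssim\Phi .
\]
The state bound follows from Lemmas~\ref{lem:noise} and \ref{lem:state}.
\end{proof}

\begin{remark}
If $J$ is known, the choice $\Lambda=\sqrt{\max\{J,1\}T}$ gives regret $\lesssim\sqrt{(J+1)T}$ with no key. If all modes in $\Theta$ share one matrix $B$, run a single stage with no probes. The first inequality in \eqref{eq:pe} and the second in \eqref{eq:diam} remain valid, and the same proof gives $\Reg(J)\lesssim J+1$. Under nondegenerate noise, the need for secrecy therefore comes from not knowing either $J$ or the input matrix.
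\end{remark}

\section{A Worst-Case Insider}

Consider the plant
\begin{equation}\label{eq:hard}
dx_1=u\,dt+dw_1,\qquad dx_2=(-x_2+\vartheta_te)\,dt+dw_2,\qquad e=u+x_1,
\end{equation}
with $\vartheta_t\in[-1,1]$, $Q=\Id$ and $R=1$. Assumption~\ref{ass} holds with $K_0=[1\ \ 0]$, because $A-BK_0=-\Id$ in every mode. The mode $\vartheta=0$ is cooperative, and its optimal policy is $e=0$. The other modes become visible only when the DM departs from that policy, as in the stationary lower bound of \cite{sf}. All constants in this section are absolute.

\begin{lemma}\label{lem:basic}
For \eqref{eq:hard}, the regret of any strategy against any insider is at least
\[
\E\int_0^T\Big(\frac{e^2}8+\frac{\vartheta^2}{12}+\vartheta ex_2\Big)dt-6 .
\]
\end{lemma}

\begin{proof}
Let $V=x_1^2+x_2^2/2$. The running cost plus the It\^o drift of $V$ equals $e^2+\vartheta ex_2+3/2$. For constant $\vartheta$, the policy $e=-\vartheta x_2/2$ gives $x_2$ the stationary variance $1/(2+\vartheta^2)$. Hence $g\le3/2-\vartheta^2/12$.

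Write $x=y+z$ as before, so that $\dot y=-y+[e;\vartheta e]$. By Cauchy--Schwarz, $V(y_T)\le\frac34\int e^2$. Since $V(x_T)\le\frac76V(y_T)+7V(z_T)$, we get $\E V(x_T)\le\frac78\E\int e^2+6$. It\^o's formula completes the proof.
\end{proof}

We will also use that the $L^2$ norm of $y_2$ is at most that of its forcing term, and that $\E z_2^2\le1/2$ and $\E z_2^4\le1$. The next bound is the continuous-time counterpart of the known square-root lower bounds \cite{sf,luo}.

\begin{lemma}\label{lem:root}
For \eqref{eq:hard}, every strategy has $\Reg(J)\ge c\sqrt{(J+1)T}$ for $0\le J\le T$.
\end{lemma}

\begin{proof}
Split $[0,T]$ into $N=J+1$ equal blocks. On each block let $\vartheta=\pm\Delta$ with an independent fair sign, where $\Delta^4=\epsilon N/T$ and $\epsilon$ is a small constant. Put $U=\E\int e^2$.

Given $(\kappa,x_{[0,t]})$, the current sign has mean $\sigma_t=\tanh(\Delta\int e\,(dx_2+x_2dt))$, where the integral starts at the beginning of the block. Within the block, $\sigma$ is a martingale with quadratic variation at most $\Delta^2\int e^2$. Thus $\E\int\sigma^2\le\Delta^2TU/N$. Using $\sigma^2x_2^2\le2y_2^2+2|\sigma|z_2^2$ and Cauchy--Schwarz,
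\[
\E\int\vartheta ex_2\ge-\frac U{16}-4\Delta^2\E\int\sigma^2x_2^2\ge-\frac U{16}-8\Delta^4U-8\sqrt{\epsilon\Delta^2TU}.
\]
Here $\Delta^4\le2\epsilon$. For small $\epsilon$, Lemma~\ref{lem:basic} gives regret at least $\Delta^2T/24-6=\sqrt{\epsilon NT}/24-6$.
\end{proof}

\begin{theorem}\label{thm:lower}
For \eqref{eq:hard}, take any strategy with $H$ secret bits, and let $\Lambda$ be the point of $[\sqrt T,T]$ nearest to its regret $\Reg(0)$. Then
\[
\Reg(J)\ge c\,\Phi\qquad\text{for all }0\le J\le T .
\]
If the insider can also read $u$, the bound holds with $H=0$ in $\Phi$, whatever the key length.
\end{theorem}

\begin{proof}
If $\Reg(0)>T$, the claim follows from $\Phi\le3T$. Otherwise Lemma~\ref{lem:root} gives $\Reg(J)\ge c(\Lambda+\sqrt{JT})$, and it remains to prove $\Reg(J)\ge c\Psi$. Let $\PP_0$ be the law under $\vartheta\equiv0$. By Lemma~\ref{lem:basic}, $\E_0\int e^2\le9\Lambda$.

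Fix a small constant $\eta$; below, $C$ does not depend on $\eta$. Set
\[
M=\frac{9\Lambda}\eta,\qquad f=\eta^2\min\Big\{\frac JM,\ \frac{\sqrt J}{M^{3/4}},\ \frac1{H+1}\Big\}.
\]
It suffices to show $\Reg(J)\ge cfT$. We may assume $J\ge1/\eta$ and $M\le\eta^2fT$, since otherwise $fT$ is at most a constant multiple of $\Lambda$. Put $\epsilon=fM/(\eta J)\le\eta$.

\emph{Step 1: the attack.} The insider first estimates the DM's probe. For each key $k$ write $u_t(k)=u_t(k,x_{[0,t]})$. Define probability weights and an estimate by
\[
\rho_t(k)\propto\exp\Big(\int_0^tu(k)\,dx_1-\frac12\int_0^tu(k)^2dt\Big),\qquad\hat e_t=x_1+\sum_k\rho_t(k)u_t(k).
\]
Let $\pi$ be the law on $\{-1,0,1\}$ with $\pi(\pm1)=f/2$. Divide time into \emph{rounds} of length $fT$. At the start of each round, the insider draws $\vartheta$ afresh from $\pi$ and begins a \emph{step}. During a step begun at $t'$, it holds $\vartheta$ fixed and computes
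\[
\zeta_t=\int_{t'}^t\hat e\,(dx_2+x_2dt),\qquad v_t=\int_{t'}^t\hat e^2dt,\qquad\pi_t(i)\propto\pi(i)\exp(i\zeta_t-i^2v_t/2).
\]
The step is completed when $\zeta_t^2+v_t=\epsilon^2$. The insider then updates $\vartheta$ by the kernel of a maximal coupling of $\pi_t$ with $\pi$, and begins a new step. This kernel carries $\pi_t$ to $\pi$, and it moves a $\pi_t$-distributed point with probability $\|\pi_t-\pi\|_{\rm TV}$. From the time $\tau$ at which $\int_0^\tau\hat e^2=M$, the insider plays $\vartheta=0$.

By continuity there are finitely many steps. The step times and the kernels depend only on $x$. Since $|\zeta_t|\le\epsilon$ and $v_t\le\epsilon^2$,
\begin{equation}\label{eq:post}
|\pi_t(\pm1)-f/2|\le Cf\epsilon,\qquad f/2\le\pi_t(1)+\pi_t(-1)\le2f .
\end{equation}
The limit of $J$ switches is enforced in Step 4.

\emph{Step 2: the attack is nearly invisible.} Let $\PP'$ be the law of $(\kappa,\omega,x)$ under this attack. Let $\tilde\PP$ be the auxiliary law obtained by replacing $\vartheta e$ with $\vartheta\hat e$ in \eqref{eq:hard}.

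The Girsanov density of $\tilde\PP$ is a function of $(\kappa,x)$ times a function of $(\omega,x)$. So $\kappa$ and $\omega$ are independent given $x_{[0,t]}$, and the posterior of $\kappa$ is $\rho_t$. The same holds under $\PP_0$. The factor involving $\omega$ is the product of $\exp(\vartheta\zeta-\vartheta^2v/2)$ over the steps. By Bayes' rule and induction over steps, the $\tilde\PP$-law of $\vartheta_t$ given $(\kappa,x_{[0,t]})$ is $\pi_t$ for $t<\tau$. Because of the fresh draws, this remains true if we also condition on the modes of earlier rounds.

Let $\bar\vartheta_t$ be the mean of $\pi_t$. By the innovations theorem \cite[Ch.~7]{ls}, the drift of $x_2$ in the filtration of $(\kappa,x)$ is $-x_2+\bar\vartheta\hat e$ before $\tau$. The relative entropy between the laws of $(\kappa,x)$ under $\tilde\PP$ and $\PP_0$ is therefore
\begin{equation}\label{eq:kl1}
\tfrac12\,\tilde\E\int_0^{\tau\wedge T}\bar\vartheta^2\hat e^2dt\le Cf^2\epsilon^2M=\frac{Cf^4M^3}{\eta^2J^2}\le C\eta^6 .
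\end{equation}
Next, It\^o's formula gives $d\ln\rho_t(\kappa)=\frac12(e-\hat e)^2dt+(e-\hat e)\,dw_1$. Since $\rho_0=2^{-H}$ and $\rho_T\le1$, we have $\tilde\E\int(e-\hat e)^2\le2H\ln2$. This is the argument behind Duncan's identity \cite{duncan}. By \eqref{eq:post},
\begin{equation}\label{eq:kl2}
{\rm KL}(\tilde\PP\,\|\,\PP')=\tfrac12\,\tilde\E\int\vartheta^2(e-\hat e)^2\le f\,\tilde\E\int(e-\hat e)^2\le2\eta^2 .
\end{equation}
Let $\mathcal B$ be the event that $\int_0^Te^2\ge M$ or $\int_0^T\hat e^2\ge M$. Jensen's inequality gives $\E_0\int\hat e^2\le\E_0\int e^2\le\eta M$, so $\PP_0(\mathcal B)\le2\eta$. Pinsker's inequality with \eqref{eq:kl1} and \eqref{eq:kl2} yields
\begin{equation}\label{eq:tv}
\|\tilde\PP-\PP'\|_{\rm TV}\le\eta,\qquad\tilde\PP(\mathcal B)\le C\eta,\qquad\PP'(\mathcal B)\le C\eta .
\end{equation}

\emph{Step 3: the attack is active for long and switches rarely.} Under $\tilde\PP$, the final values of a step satisfy $\zeta=\int\hat e\,dw_2+\vartheta v$ with $v\le1$. Hence $\tilde\E\zeta^2\le4\tilde\E v$. The values $v$ sum to at most $M$, so the expected number of completed steps is at most $5M/\epsilon^2$. By \eqref{eq:post}, each causes a switch with conditional probability at most $Cf\epsilon$. Each of the at most $1/f+1$ round starts causes a switch with probability at most $3f$, and time $\tau$ causes at most one. The expected number of switches is thus at most $CfM/\epsilon+C\le C\eta J$.

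Let $O=\int_0^T\vartheta^2dt$. By \eqref{eq:post} and \eqref{eq:tv}, $\tilde\E O\ge\frac f2\tilde\E(\tau\wedge T)\ge fT/4$. One round contributes at most $fT$ to $O$. Given the history before its end, all later rounds contribute at most $2fT$ in expectation. Therefore $\tilde\E O^2\le5fT\,\tilde\E O$, and the Paley--Zygmund inequality gives $\tilde\PP(O\ge fT/8)\ge1/80$.

Let $W_t=\int_0^t\vartheta^2x_2^2dt$. Under $\tilde\PP$ the forcing of $y_2$ has energy at most $M\le T$. Hence $\tilde\E W_T\le2f\,\tilde\E\int x_2^2\le2f(2M+T)\le6fT$. Define
\[
\mathcal G=\{O\ge fT/8,\ \ W_T<1000fT,\ \ \text{fewer than $J$ switches}\}.
\]
Markov's inequality and \eqref{eq:tv} give $\PP'(\mathcal G)\ge\frac1{80}-\frac6{1000}-C\eta\ge\frac1{200}$.

\emph{Step 4: the regret.} The actual insider follows the attack until $W_t$ reaches $1000fT$ or a $J$th switch is called for. It then plays $\vartheta=0$ for good. This is a $J$-switch insider, and its law agrees with $\PP'$ up to that stopping time. On $\mathcal G$ it never stops early, so $\E\int\vartheta^2\ge fT/1600$.

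Let $U$ be the value of $\int e^2$ at the stopping time, or at $T$ if that is earlier. By Cauchy--Schwarz,
\[
\int_0^T\Big(\frac{e^2}8+\vartheta ex_2\Big)dt\ge\frac U8-\sqrt{1000fT\,U}.
\]
The right side is always at least $-2000fT$. If $U<M\le\eta^2fT$, it is at least $-32\eta fT$. The probability that $U\ge M$ is at most $\PP'(\mathcal B)\le C\eta$. Lemma~\ref{lem:basic} now gives
\[
\Reg(J)\ge\frac{fT}{19200}-C\eta fT-6\ge cfT,
\]
because $\eta$ is small and $fT\ge M\ge\sqrt T$.

If the insider reads $u$, take $\hat e=e$ and put $H=0$ in the definition of $f$. The posterior of $\vartheta$ given $(\kappa,x)$ is still $\pi_t$. Now $\tilde\PP=\PP'$, so \eqref{eq:kl2} is not needed, and the rest is unchanged.
\end{proof}

The two theorems determine the best guarantee proportional to $\sqrt{J+1}$.

\begin{corollary}\label{cor}
Let
\[
\Gamma=\begin{cases}T^{4/7},&H+1\le T^{2/7},\\ T^{2/3}(H+1)^{-1/3},&T^{2/7}\le H+1\le T^{1/2},\\ T^{1/2},&H+1\ge T^{1/2}.\end{cases}
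\]
Under Assumption~\ref{ass}, some strategy with $H$ secret bits has $\Reg(J)\lesssim\Gamma\sqrt{J+1}$ for all $J\le T$. For \eqref{eq:hard}, every strategy with $H$ secret bits has $\Reg(J)\ge c\,\Gamma\sqrt{J+1}$ for some $J\le T$.
\end{corollary}

\begin{proof}
Put $\Gamma_0=\min\{T^{4/7},T^{2/3}(H+1)^{-1/3}\}$, so that $\Gamma=\max\{\sqrt T,\Gamma_0\}$. The decreasing function
\[
\varphi(\Lambda)=\min\big\{T\Lambda^{-3/4},\ T/\sqrt{\Lambda(H+1)}\big\}
\]
has fixed point $\Gamma_0$. The minimum of the first and third terms of $\Psi$ is at most their geometric mean, so $\Psi\le\sqrt J\,\varphi(\Lambda)$. Theorem~\ref{thm:upper} with $\Lambda=\Gamma$ proves the first claim.

For the second, take $\Lambda$ from Theorem~\ref{thm:lower}. If $\Lambda\ge\Gamma$, use $J=0$. Otherwise $\Gamma=\Gamma_0>\sqrt T$ and $H+1<\sqrt T\le\Lambda$. For $J=\lfloor\Lambda/(H+1)\rfloor\ge1$ we then have $\Psi\ge c\sqrt{J+1}\,\varphi(\Lambda)\ge c\sqrt{J+1}\,\Gamma$.
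\end{proof}

\begin{remark}
The obstruction also arises with a fixed input matrix and a pure state-feedback insider, if the DM's own coordinate is noise-free. Take $\dot x_1=-x_1+u$ and $dx_2=(-x_2+\vartheta e)\,dt+dw_2$, where now $e=x_1$ is seen by the insider. With $V=x_2^2/2$, the running cost plus the drift of $V$ is $u^2+e^2+\vartheta ex_2+1/2$. The stationary covariance under $u=-\vartheta x_2/8$ gives $g\le1/2-\vartheta^2/70$. So Lemma~\ref{lem:basic} holds with $70$ in place of $12$, and the subsequent proofs apply with $\hat e=e$. For this plant the lower bound with $H=0$ holds for keys of every length. We claim no matching upper bound under degenerate noise.
\end{remark}

\section{Concluding Remarks}

We determined, up to logarithms and in the worst case over plants satisfying Assumption~\ref{ass}, how the regret of insider mitigation depends on the number of switches, the regret accepted without switching, and the length of the DM's key. A predictable probe lets the insider time its switches so that mixed-mode data look cooperative. A hidden audit prevents this, and the key length that it needs is essentially optimal.

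Three restrictions suggest further work. Our scheme uses a very large probing bandwidth, which we did not optimize, whereas the lower bound holds for all bandwidths. The worst-case insider obeys no dwell time, so a dwell-time constraint may change the trade-off. Finally, that insider averages over all keys, and against a computationally limited insider pseudorandom probing may require far fewer secret bits.

\end{document}
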